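# From Consistency to Convergence: Hermite Solvers of Every Odd Degree for Time-Fractional Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hermite Neural Solver of Hou, Ma, Ying and Li approximates the Caputo derivative of order $\alpha\in(0,1)$ by piecewise Hermite interpolation of odd degree $p$. Their main theorem bounds the truncation error by $C\Delta t^{p+1-\alpha}$ for smooth functions on uniform meshes. It does not bound the error of the computed solution, and for $p\ge3$ their residuals do not determine that solution. We first find the best constant in the truncation bound, on arbitrary meshes. We then add the first $(p-1)/2$ time derivatives of the residual at the existing nodes, and prove that the solution error has the same order $p+1-\alpha$ under the same smoothness assumption. This holds for linear self-adjoint problems, every odd $p\ge3$ and every time mesh. The constant is explicit and independent of the spatial operator, and the order is optimal. For solutions singular at $t=0$, we prove pointwise-in-time bounds on graded meshes that recover the full order and allow a nonzero training loss. The main tool is a comparison principle for the Peano kernel of the whole scheme.

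## 1. Introduction

Time-fractional partial differential equations model diffusion with memory. Their numerical solution is costly because each time step involves the entire past, and their solutions are usually singular at the initial time. Methods of high order that remain reliable on nonuniform meshes are therefore valuable.

Physics-informed neural networks for these equations commonly discretize the Caputo derivative by the L1 formula [2]. Hou, Ma, Ying and Li [1] observed that a network also supplies time derivatives at the nodes. They used these in a Hermite formula of degree $p=2m-1$ and proved a truncation error of order $2m-\alpha$. Related work gives the optimal L1 constant on uniform meshes [3], truncation bounds in Hölder and weighted spaces [4–6], and superconvergence points for Hermite interpolation on a single interval [7].

A truncation bound yields a solution error bound only if the scheme is stable. This is well understood for the L1 scheme, of order $2-\alpha$ [8, 9], and for L2 schemes, of order $3-\alpha$, under mesh conditions [10, 11]. For a class of collocation schemes of arbitrary degree, Franz and Kopteva [12] give solvability conditions and a posteriori estimates, and note the difficulty of an a priori analysis. Wang, Li and Xie [13] prove pointwise convergence of order $m$ for discontinuous Galerkin methods with $m$ unknowns per step, on non-shrinking meshes. Adaptive Petrov–Galerkin methods for fractional ordinary differential equations are analyzed in [14]. For neural solvers, Jin, Rao and Zhou [15] prove qualitative convergence for time discretizations of order at most two.

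In this paper we pass from consistency to convergence for the Hermite formula. With $m$ unknowns per step we obtain order $2m-\alpha$, with no condition on step sizes or step ratios. We know of no earlier result of this kind for Hermite discretizations of subdiffusion. Our contributions are the following.

- The truncation bound of [1] is obtained with its best constant, on arbitrary meshes, and is extended to time derivatives of the Caputo derivative (Theorem 1).
- The completed Hermite scheme is shown to be uniquely solvable and convergent of order $p+1-\alpha$ on every mesh, with an explicit constant (Theorem 2).
- For singular solutions on graded meshes, the error is bounded by a discretization term and the training residuals (Theorem 3 and Corollary 1).
- The order is shown to be optimal, and the explicit constant to be within a factor $4/3$ of optimal as $\alpha\to1$ (Proposition 1).

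## 2. Preliminaries

### 2.1. Time-Fractional Partial Differential Equation

**Definition 1.** For $0<\alpha<1$, the Caputo derivative of an absolutely continuous function $v$ is
$$\partial^\alpha v(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}v'(s)\,ds .$$

Let $X$ be a real Hilbert space. Let $A\ge0$ be a self-adjoint operator on $X$ with an orthonormal basis of eigenvectors. We consider
$$\partial^\alpha u+Au=f\quad\text{on }(0,T],\qquad u(0)=u_0. \tag{1}$$
Throughout, $p=2m-1$, and the solution belongs to
$$W^{1,1}(0,T;X)\cap C^{2m}((0,T];X)\cap C^{m-1}((0,T];D(A)).$$
We write $(a*b)(t)=\int_0^ta(t-s)b(s)\,ds$.

**The relaxation kernel.** For $\lambda\ge0$ put $G(x)=x^{\alpha-1}E_{\alpha,\alpha}(-\lambda x^\alpha)$. We use the following classical facts [18, 19]:

- The Laplace transform of $G$ is $(z^\alpha+\lambda)^{-1}$.
- The function $x^{1-\alpha}G(x)$ is positive, nonincreasing and at most $1/\Gamma(\alpha)\le1$.
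- There is a positive measure $\mathfrak m$ with $G(x)=\int_{(0,\infty)}e^{-\xi x}\,\mathfrak m(d\xi)$.

Thus $|G^{(i)}|=(-1)^iG^{(i)}$ is nonincreasing. Since $(\xi d)^ie^{-\xi d}\le i!$, we have for $x,d>0$
$$G(x+d)\le\Big(\frac{x}{x+d}\Big)^{1-\alpha}G(x),\qquad d^i|G^{(i)}(x+d)|\le i!\,G(x). \tag{2}$$
Splitting a shift into two halves gives, with $C_i$ depending only on $i$,
$$|G^{(i)}(x)|\le C_ix^{\alpha-1-i},\qquad |G^{(i)}(x+d)|\le \frac{C_i}{d^{\,i}}\Big(\frac{\delta}{\delta+d}\Big)^{1-\alpha}G(x)\quad(0<x\le\delta). \tag{3}$$

### 2.2. Hermite Interpolation

Let $0=t_0<\dots<t_N=T$ be any mesh. Put $I_k=[t_{k-1},t_k]$, $\tau_k=t_k-t_{k-1}$ and $\Delta t=\max_k\tau_k$.

**Definition 2.** The space $\mathcal S$ consists of the functions in $C^{m-1}([0,T];X)$ that are polynomials of degree at most $2m-1$ on each $I_k$. The *jet* of $v$ at $t$ is $(v(t),\dots,v^{(m-1)}(t))$. The Hermite interpolant $Hv\in\mathcal S$ has the same jet as $v$ at every node.

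For $t\in I_k$ and $W\in\mathcal S$, the classical remainder formula and scaling give
$$\|(v-Hv)(t)\|\le\frac{(t-t_{k-1})^m(t_k-t)^m}{(2m)!}\max_{I_k}\|v^{(2m)}\|, \tag{4}$$
$$\|W(t)\|\le C_m\sum_{j<m}\tau_k^j\big(\|W^{(j)}(t_{k-1})\|+\|W^{(j)}(t_k)\|\big). \tag{5}$$

We also use **Descartes' rule of signs** for real exponents [20, Part V, Problem 77]. If $e_1<\dots<e_r$, the number of positive zeros of a nontrivial sum $\sum a_ix^{e_i}$, counted with multiplicity, is at most the number of sign changes of $(a_i)$.

## 3. Methodology

### 3.1. A Review of the Hermite Neural Solver

The solver of [1] replaces $\partial^\alpha v(t_n)$ by $\partial^\alpha Hv(t_n)$. In our notation, Theorem 2 of [1] states that on a uniform mesh
$$|\partial^\alpha(v-Hv)(t_n)|\le\frac{4^{-m}+\alpha B(m+1,m-\alpha)}{(2m)!\,\Gamma(1-\alpha)}\,\Delta t^{2m-\alpha}\max_{[0,t_n]}|v^{(2m)}|, \tag{6}$$
where $B$ is the beta function. A network $\tilde u$ is trained on the residuals $\partial^\alpha U(t_n)+AU(t_n)-f(t_n)$, where $U=H\tilde u$.

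**Remark 1.** For $m\ge2$ these residuals alone cannot control the error. Let $w_0=(t-t_{N-1})_+^m$ and $w_1=(T-t)w_0$. Then $w_1(T)=0$ and
$$\partial^\alpha w_1(T)=\frac1{\Gamma(-\alpha)}\int_0^Tw_1(s)(T-s)^{-1-\alpha}ds\ne0 .$$
Given an eigenpair $(\lambda,\phi)$ of $A$, we can therefore choose $b$ so that $w=w_0+bw_1$ satisfies $(\partial^\alpha w+\lambda w)(T)=0$. Adding a large multiple of $w\phi\in\mathcal S$ to $U$ makes $U(T)$ arbitrarily large. It changes neither the initial jet nor any of these residuals.

### 3.2. Hermite Solver with Differentiated Residuals

Each node carries $m$ unknowns, so we impose $m$ conditions there. For $1\le n\le N$ and $0\le j<m$, define
$$\Lambda_{n,j}v=(\partial^\alpha v)^{(j)}(t_n)+Av^{(j)}(t_n),\qquad r_{n,j}(U)=\Lambda_{n,j}U-f^{(j)}(t_n).$$
Whenever $\Lambda_{n,j}$ is used, the jets at $t_1,\dots,t_N$ are understood to lie in $D(A)^m$.

For $U\in\mathcal S$ we have $\partial^\alpha U\in C^{m-1}((0,T];X)$, and $(\partial^\alpha U)^{(j)}(t_n)$ is a fixed linear combination of the nodal data already used in [1]. The completed scheme is
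$$r_{n,j}(U)=0\qquad(1\le n\le N,\ 0\le j<m), \tag{7}$$
and the corresponding loss is
$$\mathcal L(U)=\sum_{n=1}^N\tau_n\sum_{j<m}\tau_n^{2j}\|r_{n,j}(U)\|^2 .$$
For $m=1$, (7) is the L1 scheme. For integer-order equations, imposing the differentiated equation at the nodes is the classical idea behind Obreshkov methods [16]; see also [17].

**Approximation of the Caputo derivative.** Let $\{x\}$ be the fractional part of $x$, and put $w(x)=\{x\}^m(1-\{x\})^m$.

**Theorem 1.** *Let $m\ge1$, $0\le j<m$ and $\beta=\alpha+j$. For every mesh and every $v\in C^{2m}([0,T];X)$,*
$$\big\|(\partial^\alpha(v-Hv))^{(j)}(t_n)\big\|\le C^*_{m,\beta}\,\Delta t^{2m-\beta}\max_{[0,t_n]}\|v^{(2m)}\|,$$
*where*
$$C^*_{m,\beta}=\frac{1}{(2m)!\,|\Gamma(-\beta)|}\int_0^\infty \frac{w(x)}{x^{1+\beta}}\,dx .$$
*No smaller constant is valid, even on uniform meshes.*

The proof is in Appendix A.

**Remark 2.** Replacing $w$ by its maximum $4^{-m}$ on $[1,\infty)$ turns $C^*_{m,\alpha}$ into the constant in (6). Hence $C^*_{m,\alpha}$ is strictly smaller. For $m=1$ on uniform meshes, the optimal constant is due to Płociniczak [3].

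**Convergence on arbitrary meshes.** Our main result bounds the solution error. For $m\ge2$ put
$$\kappa_m=\max_{0\le z\le1}z(1-z)^{m-1}=\frac{(m-1)^{m-1}}{m^m}\le\frac14 .$$

**Theorem 2.** *Let $m\ge2$ and let the mesh be arbitrary. For every initial jet, (7) has a unique solution $U\in\mathcal S$. If $u\in C^{2m}([0,T];X)$ and $U$ has the same initial jet as $u$, then*
$$\|u(t_n)-U(t_n)\|\le\frac{2}{1-\kappa_m}\Big(\frac{m!}{(2m)!}\Big)^2\,\frac{t_n^\alpha}{\alpha}\,\Delta t^{2m-\alpha}\max_{[0,t_n]}\|u^{(2m)}\| . \tag{8}$$
*Moreover, with $C_m$ depending only on $m$,*
$$\max_{[0,T]}\|u-U\|\le C_m\frac{T^\alpha}{\alpha}\,\Delta t^{2m-\alpha}\max_{[0,T]}\|u^{(2m)}\| . \tag{9}$$

The proof is in Appendix B.

**Singular solutions and nonzero loss.** The next theorem needs neither derivatives of $u$ at $0$ nor an exact solution of (7). Put
$$\omega_{nk}=\tau_k(t_n-t_{k-1})^{\alpha-1},\qquad R_k=\sum_{j<m}\tau_k^j\|r_{k,j}(U)\| .$$

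**Theorem 3.** *Let $m\ge2$ and $t_k=T(k/N)^\gamma$ with $\gamma\ge1$. Suppose that, for some $\sigma>0$,*
$$\|u^{(i)}(t)\|\le C_u\,t^{\sigma-i}\qquad(0<t\le T,\ 1\le i\le2m).$$
*Put $\nu=\gamma(1+\sigma-\alpha)-(2m-\alpha)$. Every $U\in\mathcal S$ with initial jet $(u_0,0,\dots,0)$ satisfies, for $1\le n\le N$,*
$$\sum_{j<m}\tau_n^j\|(u-U)^{(j)}(t_n)\|\le CC_u\,t_1^{1+\sigma-\alpha}\,t_n^{\alpha-1}\sum_{k=1}^nk^{\nu-1}+C\sum_{k=1}^n\omega_{nk}R_k , \tag{10}$$
*and*
$$\max_{[0,T]}\|u-U\|\le CC_uT^\sigma N^{-\min\{\gamma\sigma,\,2m-\alpha\}}+CT^\alpha\max_kR_k . \tag{11}$$
*Here $C$ depends only on $m,\alpha,\gamma,\sigma$.*

**Corollary 1.** *Under the same assumptions, let $\tilde u$ be a trial function with initial jet $(u_0,0,\dots,0)$ and with its other nodal jets in $D(A)^m$. Then*
$$\Big(\sum_{n=1}^N\tau_n\|u(t_n)-\tilde u(t_n)\|^2\Big)^{1/2}\le CC_uT^{\sigma+1/2}N^{-\min\{\gamma\sigma,\,2m-\alpha\}}+CT^\alpha\,\mathcal L(H\tilde u)^{1/2}.$$

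Both results are proved in Appendix C. The ansatz $\tilde u=u_0+t^mF(\boldsymbol x,t;\theta)$ has the required initial jet.

**Remark 3.** If $\nu>0$, the first term of (10) is at most $CC_ut_n^\sigma n^{-(2m-\alpha)}$. The full order is thus reached at fixed positive times once $\gamma>(2m-\alpha)/(1+\sigma-\alpha)$. It is reached uniformly in time once $\gamma\ge(2m-\alpha)/\sigma$. Bounds of this form are known for low-order schemes [9, 10].

## 4. Results

We apply the theorems to three types of equation considered in [1]. All statements are analytical; we report no numerical experiments.

### 4.1. Fractional differential equation

The simplest scalar problem shows that Theorem 2 is sharp.

**Proposition 1.** *Let $X=\mathbb R$, $A=0$ and $u=t^{2m}/(2m)!$, and let $U$ be as in Theorem 2.*

*(a) There is $c=c(m,\alpha)>0$ such that $\max_{[0,T]}|u-U|\ge c\,T^{2m}N^{-(2m-\alpha)}$ on every mesh with $N$ steps.*

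*(b) If $N=T=1$, then $|u(1)-U(1)|\to2\,(m!/(2m)!)^2$ as $\alpha\to1$.*

The proof is in Appendix D. By (b), the constant in (8) is within the factor $(1-\kappa_m)^{-1}\le4/3$ of the best one in the limit $\alpha\to1$. The numerical factor in (8) is $1/54$ for $p=3$ and $3/18400$ for $p=5$.

### 4.2. Time-fractional diffusion equation

Let $A=-\Delta$ with homogeneous Dirichlet conditions on a bounded domain. Take $f=0$ and $u_0\in D(A^\vartheta)$ with $0<\vartheta\le1$. The solution is in general not $C^1$ at $t=0$, so (6) does not apply.

The time derivative of each mode is $-\lambda G(t)$ times its initial value. Since $G$ decreases and $\lambda\int_0^tG\le1$,
$$\lambda G(t)\le\min\{t^{-1},\lambda t^{\alpha-1}\}\le\lambda^\vartheta t^{\vartheta\alpha-1}.$$
Together with (2), this gives the hypothesis of Theorem 3 with $\sigma=\vartheta\alpha$ and $C_u=C\|A^\vartheta u_0\|$. The solution of (7) with initial jet $(u_0,0,\dots,0)$ therefore satisfies
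$$\max_{[0,T]}\|u-U\|\le CT^{\vartheta\alpha}N^{-\min\{\gamma\vartheta\alpha,\,2m-\alpha\}}\|A^\vartheta u_0\| .$$
With the same data and the same number of unknowns per step, the rate in [13] is $N^{-\min\{\gamma\vartheta\alpha,\,m\}}$.

### 4.3. Time-fractional advection-diffusion equation

For a constant velocity $\boldsymbol b$,
$$-\Delta v+\boldsymbol b\cdot\nabla v=-e^{\boldsymbol b\cdot\boldsymbol x}\,\nabla\cdot(e^{-\boldsymbol b\cdot\boldsymbol x}\nabla v).$$
With homogeneous Dirichlet conditions on a bounded domain $\Omega$, this operator satisfies our assumptions in $X=L^2(\Omega,e^{-\boldsymbol b\cdot\boldsymbol x}d\boldsymbol x)$. Theorems 2 and 3 hold in that norm, with constants independent of $\boldsymbol b$ and of the dimension.

## 5. Conclusion and Discussion

Once the differentiated residuals are imposed, the order $p+1-\alpha$ of the Hermite formula becomes the order of the solution error. For smooth solutions this holds on every mesh. For singular solutions it holds on suitably graded meshes, where the loss also controls the error of a trained network.

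The analysis is limited to linear problems with a nonnegative operator that is self-adjoint in some inner product. The scheme requires $m-1$ time derivatives of $f$ at the nodes. The loss uses exact spatial norms and exactly imposed boundary conditions, and we do not prove that an optimizer makes it small. Nonlinear equations and spatial sampling errors are left for future work.

## Appendix

In the appendices we fix $n$ and use the reflected mesh
$$x_k=t_n-t_{n-k},\qquad J_k=(x_{k-1},x_k),\qquad\delta_k=x_k-x_{k-1}=\tau_{n+1-k}.$$

## A. Approximation Error of the Hermite Formula

**Proof of Theorem 1.** The function $\eta=v-Hv$ has zero jet at every node. Differentiating $j$ times and then integrating by parts $j+1$ times gives
$$(\partial^\alpha\eta)^{(j)}(t_n)=\frac1{\Gamma(1-\alpha)}\int_0^{t_n}\frac{\eta^{(j+1)}(s)}{(t_n-s)^{\alpha}}\,ds=\frac1{\Gamma(-\beta)}\int_0^{t_n}\frac{\eta(t_n-x)}{x^{1+\beta}}\,dx .$$
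The boundary terms at $t_n$ vanish because $m>\beta$.

Rescale so that $\Delta t=1$. Let $\tilde w(x)=(x-x_{k-1})^m(x_k-x)^m$ on $J_k$, and $\tilde w=0$ beyond $x_n$. We claim that
$$\int_0^Z\tilde w\le\int_0^Zw\qquad\text{for all }Z>0. \tag{12}$$
The function $w$ is even, 1-periodic and increasing on $[0,1/2]$. Hence every interval $I$ of length $\delta\le1$ satisfies
$$\int_Iw\ge2\int_0^{\delta/2}w\ge\int_0^\delta x^m(\delta-x)^m\,dx .$$
Let $Z\in\overline{J_k}$ and $y=Z-x_{k-1}$. Then $\int_{x_{k-1}}^Z\tilde w\le\int_0^yw$. Dividing $[y,Z]$ into intervals of lengths $\delta_1,\dots,\delta_{k-1}$ gives $\int_0^{x_{k-1}}\tilde w\le\int_y^Zw$. This proves (12) for $Z\le x_n$, and hence for all $Z$.

Multiply (12) by $(1+\beta)Z^{-2-\beta}$ and integrate. We obtain
$$\int_0^\infty\tilde w(x)\,x^{-1-\beta}dx\le\int_0^\infty w(x)\,x^{-1-\beta}dx,$$
and (4) gives the bound. For $v=t^{2m}$ on a uniform mesh, $\eta(t_n-x)=(-1)^mw(x)$. Letting $n\to\infty$ shows that the constant is optimal. ∎

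## B. Convergence on Arbitrary Meshes

We write the error as an integral of $u^{(2m)}$ against a Peano kernel, and bound that kernel one cell at a time. Duality and barrier functions are standard tools; see [13] and [9] for their use in subdiffusion. Lemma 2 borrows the idea of Hadamard's variational formula, which is to differentiate with respect to an endpoint.

Fix an eigenvalue $\lambda\ge0$. For $i\ge0$ put
$$\ell_i(x)=\frac{x^{i-\alpha}}{\Gamma(i+1-\alpha)}+\lambda\frac{x^i}{i!}\quad(x>0),\qquad \ell_i(x)=0\quad(x\le0).$$
Then $\ell_{i+1}'=\ell_i$, and $(\partial^\alpha+\lambda)(x^i/i!)=\ell_i$ for $i\ge1$. The Laplace transform gives
$$G*\ell_i=x^i/i!. \tag{13}$$
Let $Y=\operatorname{span}\{\ell_m,\dots,\ell_{2m-1}\}$.

### B.1. Solvability

**Lemma 1.** *A nontrivial combination of $\ell_a,\dots,\ell_b$ has at most $b-a$ positive zeros, counted with multiplicity. In particular, for each $c>0$, exactly one element of $Y$ has a prescribed jet at $c$.*

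**Proof.** The exponents are ordered as $a-\alpha<a<a+1-\alpha<\dots<b$. The two coefficients coming from one $\ell_i$ are adjacent and do not have opposite signs. There are thus at most $b-a$ sign changes, and Descartes' rule applies. It follows that the jet map $Y\to\mathbb R^m$ is injective, hence bijective. ∎

Suppose a scalar spline is known up to $t_{n-1}$. Its continuations to $I_n$ differ by sums $\sum_{i=m}^{2m-1}a_i(t-t_{n-1})_+^i/i!$. Such a sum changes $\Lambda_{n,j}$ by $\sum_i a_i\ell_i^{(j)}(\tau_n)$. By Lemma 1, exactly one continuation gives prescribed values to $\Lambda_{n,0},\dots,\Lambda_{n,m-1}$.

In terms of the jet at $t_n$, this linear system has matrix $\mathbf B_n+\lambda I$, where $\mathbf B_n$ does not depend on $\lambda$. The matrix is invertible for all $\lambda\ge0$, so $(1+\lambda)(\mathbf B_n+\lambda I)^{-1}$ is bounded on $[0,\infty)$. Expanding in eigenvectors, any initial jet and any values $\Lambda_{n,j}U\in X$ determine a unique $U\in\mathcal S$, with jets in $D(A)^m$ at $t_1,\dots,t_N$.

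We write $Pv$ for the spline with the same initial jet and the same values $\Lambda_{n,j}$ as $v$. In Theorem 2, $U=Pu$.

### B.2. A comparison principle

Let $\mathcal C_\delta$ be the space of $\rho\in C^\infty(0,\delta]$ with $\rho^{(i)}(x)=O(x^{m-1-i})$ for every $i\ge0$. It contains $Y$.

**Lemma 2.** *Let $\rho\in\mathcal C_\delta$ have zero jet at $\delta$. If $(G*\rho)^{(2m)}\ge0$ on $(0,\delta)$, then $(-1)^m\rho\ge0$ on $(0,\delta)$.*

**Proof.** *Step 1: a positive test function.* Fix $c\in(0,\delta]$. By Lemma 1 there is a function
$$\psi=\sum_{i=0}^mb_i\,\ell_{2m-1-i},\qquad b_m=1,$$
with zero jet at $c$, and it has no other positive zero. Its leading term at $0$ is $x^{m-1-\alpha}/\Gamma(m-\alpha)$. Hence $\psi>0$ on $(0,c)$. We claim that every $g\in\mathcal C_\delta$ satisfies
$$\int_0^c\psi(c-x)\,(G*g)^{(2m)}(x)\,dx=\sum_{i=0}^mb_i\,g^{(i)}(c). \tag{14}$$

If $g$ vanishes near $0$, then $(G*g)^{(2m)}=G*g^{(2m)}$. By (13), $\ell_{2m-1-i}*G*g^{(2m)}=g^{(i)}$, which gives (14).

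In general, let $g_\varepsilon(x)=\chi(x/\varepsilon)g(x)$, where $\chi$ is smooth, equals $0$ on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. The bounds defining $\mathcal C_\delta$ hold for $g_\varepsilon$ uniformly in $\varepsilon$. Write
$$(G*g_\varepsilon)(x)=\int_0^1x\,G((1-s)x)\,g_\varepsilon(sx)\,ds .$$
By (3), the $2m$-th $x$-derivative of the integrand is bounded by $Cx^{\alpha-m-1}(1-s)^{\alpha-1}s^{m-1}$. Hence $(G*g_\varepsilon)^{(2m)}\to(G*g)^{(2m)}$ pointwise as $\varepsilon\to0$, with majorant $Cx^{\alpha-m-1}$. Since $\psi(c-x)=O(x^m)$, dominated convergence proves (14).

*Step 2: moving the endpoint.* Let $s_c\in Y$ have the same jet as $\rho$ at $c$. Its coefficients are smooth in $c$ by Cramer's rule. By (13), $(G*s_c)^{(2m)}=0$. Applying (14) to $g=\rho-s_c$ therefore gives
$$(\rho-s_c)^{(m)}(c)\ge0 .$$
Put $\dot s_c=\partial s_c/\partial c\in Y$. Differentiating $s_c^{(i)}(c)=\rho^{(i)}(c)$ in $c$ yields
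$$\dot s_c^{(i)}(c)=0\quad(i\le m-2),\qquad \dot s_c^{(m-1)}(c)=(\rho-s_c)^{(m)}(c)\ge0 .$$
By Lemma 1, either $\dot s_c=0$, or its only positive zero is $c$, with multiplicity exactly $m-1$. In both cases $(-1)^{m-1}\dot s_c\ge0$ on $(0,c)$. Finally $s_\delta=0$ and $s_x(x)=\rho(x)$, so
$$(-1)^m\rho(x)=\int_x^\delta(-1)^{m-1}\dot s_c(x)\,dc\ge0. \qquad∎$$

Our barrier is $q(x)=x^{m-1}(\delta-x)^m$. Expanding $(\delta-x)^m$ gives $(G*q)^{(2m)}=(-1)^mQ_\delta$, where
$$\begin{aligned}Q_\delta(x)&=\sum_{i=0}^m\binom mi(2m-1-i)!\,\delta^i\,|G^{(i)}(x)|\\&=\int_0^\infty G^{(2m)}(x+y)\,y^{m-1}(y+\delta)^m\,dy .\end{aligned} \tag{15}$$
The second equality holds for each exponential $e^{-\xi x}$, and hence for $G$. Applying Lemma 2 to $(-1)^mMq\pm\rho$, we find that every $\rho\in\mathcal C_\delta$ with zero jet at $\delta$ satisfies
$$|(G*\rho)^{(2m)}|\le MQ_\delta\ \text{ on }(0,\delta)\quad\Longrightarrow\quad|\rho|\le Mq\ \text{ on }(0,\delta). \tag{16}$$

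### B.3. The Peano kernel of the scheme

Fix $0\le j<m$ and define
$$K(x)=\frac{x^{2m-1-j}}{(2m-1-j)!}-\sum_{l=0}^{n-1}\sum_{i=m}^{2m-1}a_{l,i}\,\ell_i(x-x_l).$$
Using Lemma 1, choose the coefficients successively so that $K$ has zero jet at $x_1,\dots,x_n$. Its jet at $x_0=0$ also vanishes, and $K^{(m-1)}$ is absolutely continuous.

**Lemma 3.** *For scalar $v\in C^{2m}[0,T]$ and $A=\lambda$,*
$$(v-Pv)^{(j)}(t_n)=\int_0^{t_n}K(t_n-s)\,v^{(2m)}(s)\,ds .$$

**Proof.** The error $e=v-Pv$ has zero initial jet, so $(\partial^\alpha+\lambda)e=\ell_{m-1}*e^{(m)}$. The definition of $P$ thus says that $(\ell_i*e^{(m)})(t_k)=0$ for $0\le i<m$ and $k\ge1$. Consequently
$$\int_0^{t_n}K^{(m)}(t_n-s)\,e^{(m)}(s)\,ds=\int_0^{t_n}\frac{(t_n-s)^{m-1-j}}{(m-1-j)!}\,e^{(m)}(s)\,ds=e^{(j)}(t_n).$$
Integrate the left side by parts $m$ times on each cell. The boundary terms vanish because $K$ has zero nodal jets. Inside each cell, $e^{(2m)}=v^{(2m)}$. ∎

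Put
$$q_k(x)=(x-x_{k-1})^{m-1}(x_k-x)^m,\qquad M_k=\sup_{J_k}\frac{|K|}{q_k},\qquad S_k=\Big(\frac{\delta_k}{x_k}\Big)^{1-\alpha}.$$

**Lemma 4.** *There are constants $c_j$ depending only on $m$ and $j$, with $c_0=1/(2m-1)!$, such that*
$$M_k\le c_j\,x_k^{-j}S_k+\sup_{0<x<\delta_k}\frac1{Q_{\delta_k}(x)}\int_0^{x_{k-1}}G^{(2m)}(x+y)\,|K(x_{k-1}-y)|\,dy . \tag{17}$$
*For any set $E\subset\{1,\dots,k-1\}$, the part of the last term where $x_{k-1}-y\in\bigcup_{l\in E}J_l$ is at most*
$$\kappa_m\max_{l\in E}\Big(\frac{\delta_l}{\delta_k}\Big)^{m-1}\frac{x_l}{x_k}\,M_l . \tag{18}$$

**Proof.** Let $\rho(x)=K(x_{k-1}+x)$ on $(0,\delta_k]$. It is the sum of an element of $Y$ and a function that is smooth on $[0,\delta_k]$ with zero jet at $0$. Hence $\rho\in\mathcal C_{\delta_k}$, and its jet at $\delta_k$ is zero.

By (13), $(G*K)^{(2m)}=G^{(j)}$ inside each cell. Separating the earlier cells from the convolution gives
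$$(G*\rho)^{(2m)}(x)=G^{(j)}(x_{k-1}+x)-\int_0^{x_{k-1}}G^{(2m)}(x+y)\,K(x_{k-1}-y)\,dy .$$
By (16), inequality (17) follows once we show that
$$|G^{(j)}(x_{k-1}+x)|\le c_j\,x_k^{-j}S_k\,Q_{\delta_k}(x)\qquad(0<x<\delta_k).$$
There are three cases.

- For $j=0$, use (2) and $Q_{\delta_k}\ge(2m-1)!\,G$.
- For $j\ge1$ and $x_{k-1}>\delta_k$, use (3) with $d=x_{k-1}\ge x_k/2$.
- For $j\ge1$ and $x_{k-1}\le\delta_k$, use $|G^{(j)}(x_{k-1}+x)|\le|G^{(j)}(x)|\le\delta_k^{-j}Q_{\delta_k}(x)$ and $x_k\le2\delta_k$.

By the integral form of (15),
$$Q_{\delta_k}(x)=\int_0^\infty G^{(2m)}(x+y)\,|q_k(x_{k-1}-y)|\,dy .$$
The cells in $E$ therefore contribute at most $\max_{l\in E}M_l\sup_{J_l}(q_l/|q_k|)$. For $\xi\in J_l$ put
$$z=\frac{(x_l-\xi)(x_k-x_{l-1})}{\delta_l\,(x_k-\xi)},\qquad\text{so that}\qquad 1-z=\frac{(\xi-x_{l-1})(x_k-x_l)}{\delta_l\,(x_k-\xi)} .$$
In particular $0<z<1$. Since $x_{k-1}-\xi\ge x_l-\xi$,
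$$\frac{q_l(\xi)}{|q_k(\xi)|}\le\Big(\frac{\xi-x_{l-1}}{x_k-\xi}\Big)^{m-1}\frac{x_l-\xi}{x_k-\xi}=z(1-z)^{m-1}\Big(\frac{\delta_l}{x_k-x_l}\Big)^{m-1}\frac{\delta_l}{x_k-x_{l-1}} .$$
Now (18) follows from $z(1-z)^{m-1}\le\kappa_m$, from $x_k-x_l\ge\delta_k$, and from
$$\frac{\delta_l}{x_k-x_{l-1}}\le\frac{x_l}{x_k}. \tag{19}$$
∎

### B.4. Proof of Theorem 2

Solvability was shown in B.1. Put $B_k=\delta_k^{m-1}x_k^{1-\alpha}M_k$. Since $x_k\ge\delta_k$ and $m-\alpha-j>0$, Lemma 4 gives
$$B_k\le c_j\,\Delta t^{m-\alpha-j}+\kappa_m\max_{l<k}B_l ,$$
where an empty maximum is zero. By induction, $B_k\le c_j\Delta t^{m-\alpha-j}/(1-\kappa_m)$. Thus on $J_k$
$$|K|\le\frac{c_j}{1-\kappa_m}\,\Delta t^{m-\alpha-j}\,\delta_k^{1-m}x_k^{\alpha-1}\,q_k .$$

This majorant does not depend on $\lambda$. We may therefore apply Lemma 3 to each eigencomponent of $u$ and use Minkowski's integral inequality. We have
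$$\int_{J_k}q_k=\frac{(m-1)!\,m!}{(2m)!}\,\delta_k^{2m},\qquad\sum_{k=1}^n\delta_kx_k^{\alpha-1}\le\frac{t_n^\alpha}{\alpha}.$$
It follows that, for $0\le j<m$,
$$\|(u-U)^{(j)}(t_n)\|\le\frac{c_j}{1-\kappa_m}\,\frac{(m-1)!\,m!}{(2m)!}\,\frac{t_n^\alpha}{\alpha}\,\Delta t^{2m-\alpha-j}\max_{[0,t_n]}\|u^{(2m)}\| .$$
For $j=0$ this is (8), because $(m-1)!/(2m-1)!=2\,m!/(2m)!$. For (9), apply (5) to $Hu-U$ and (4) to $u-Hu$. ∎

## C. Graded Meshes and Nonzero Residuals

Here $t_k=T(k/N)^\gamma$, and we use this formula also for $k>N$. Constants depend only on $m,\alpha,\gamma,\sigma$. The ratio $\tau_{k+1}/\tau_k$ is independent of $N$ and $T$, and tends to $1$ as $k\to\infty$. Moreover,
$$\tau_k\le\tau_{k+1}\le C\tau_k,\qquad\frac{\tau_l}{t_l-t_{k-1}}\le\frac{\gamma}{l-k+1}\quad(k\le l). \tag{20}$$
The last inequality follows from $\tau_l\le\gamma t_l/l$ and $t_{k-1}\le t_l(k-1)/l$. Comparison with integrals gives
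$$\sum_{k=1}^n\omega_{nk}\le\frac{t_n^\alpha}\alpha,\qquad\sum_{n=k}^N\tau_n\omega_{nk}\le\frac{T^\alpha}{\alpha}\,\tau_k . \tag{21}$$

### C.1. A local error bound

**Lemma 5.** *For $v\in C^{2m}([0,T];X)$ and $0\le j<m$,*
$$\tau_n^j\|(v-Pv)^{(j)}(t_n)\|\le C\sum_{k=1}^n\omega_{nk}\,\tau_k^{2m-\alpha}\max_{I_k}\|v^{(2m)}\| .$$

**Proof.** Put $\mu_k=\tau_n^jM_k/S_k$. On $J_k$ we have $\tau_n^j|K|\le\mu_k\delta_k^{2m-\alpha}x_k^{\alpha-1}$. By Lemma 3 and Minkowski's inequality, it suffices to prove $\mu_k\le C$ uniformly in $\lambda$.

Since $x_k\ge\tau_n$, the first term of (17) contributes at most $c_j$ to $\mu_k$. Fix an integer $L\ge1$ and write $a=n+1-k$, so that $\delta_k=\tau_a$.

*Near cells.* By (18), the cells with $k-L\le l<k$ together contribute at most
$$\kappa_m\max_l(\delta_l/\delta_k)^{m-\alpha}\mu_l\le\tfrac14(\tau_{a+L}/\tau_a)^m\max_{l<k}\mu_l .$$

*Far cells.* Let $l<k-L$ and $d=x_{k-1}-x_l$. By (20), $d\ge\delta_k$ and $\delta_l\le C\delta_{l+1}\le Cd/(k-l)$. If $x_{k-1}-y\in J_l$, then $y\ge d$. By (3), this cell contributes to $M_k$ at most
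$$C(\delta_l/d)^{2m}(\delta_k/d)^{1-\alpha}M_l .$$
By (19),
$$S_l/S_k\le\big((x_k-x_{l-1})/\delta_k\big)^{1-\alpha}\le C(d/\delta_k)^{1-\alpha}.$$
Its contribution to $\mu_k$ is therefore at most $C_1(k-l)^{-2m}\mu_l$, with $C_1$ independent of $L$.

Altogether,
$$\mu_k\le c_j+\Big[\frac14\Big(\frac{\tau_{a+L}}{\tau_a}\Big)^m+C_1\sum_{i>L}i^{-2m}\Big]\max_{l<k}\mu_l .$$
Choose $L$ so that the second term in the bracket is at most $1/4$. Then choose $a_0$ so that the first is at most $1/2$ for $a>a_0$. Induction gives $\mu_k\le4c_j$ for $k\le n-a_0$. At most $a_0$ indices remain, and for these the bracket is bounded by a constant. Hence $\mu_k\le C$ for all $k$. ∎

### C.2. Stability

**Lemma 6.** *If $W\in\mathcal S$ has zero initial jet, then for $0\le j<m$*
$$\tau_n^j\|W^{(j)}(t_n)\|\le C\sum_{k=1}^n\omega_{nk}\sum_{i<m}\tau_k^i\|\Lambda_{k,i}W\| .$$

**Proof.** By linearity and expansion in eigenvectors, it suffices to treat the scalar case where $\Lambda_{k,i}W=\tau_k^{-i}$ for one pair $(k,i)$ and all other values vanish. Then $W=0$ up to $t_{k-1}$. We must show that $\tau_n^j|W^{(j)}(t_n)|\le C\omega_{nk}$ for $n\ge k$, uniformly in $\lambda$.

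Fix $\phi_i\in C_c^\infty(-\frac12,\frac12)$ equal to $x^i/i!$ near $0$. Put $\varphi(t)=\phi_i((t-t_k)/\tau_k)$ and $v=G*\varphi$. Then $v$ is smooth, vanishes on $[0,t_k-\tau_k/2]$, and satisfies $(\partial^\alpha+\lambda)v=\varphi$. Since $\varphi$ vanishes near every node other than $t_k$, we have $W=Pv$.

Let $D_l=t_l-t_{k-1}$. For $l\ge k$ and $0\le b\le2m$ we claim that
$$\max_{I_l}|v^{(b)}|\le C\tau_kD_l^{\alpha-1-b}. \tag{22}$$
For $l\le k+1$, use $v^{(b)}=G*\varphi^{(b)}$ and $\tau_k\le D_l\le C\tau_k$. For $l\ge k+2$, the distance from $I_l$ to the support of $\varphi$ is at least $D_l/C$ by (20). In that case differentiate $G$ and use (3).

By (22), $\tau_n^j|v^{(j)}(t_n)|\le C\omega_{nk}$. By Lemma 5 and (22),
$$\tau_n^j|(v-W)^{(j)}(t_n)|\le C\omega_{nk}\sum_{l=k}^n\Big(\frac{\tau_l}{D_l}\Big)^{2m}\Big(\frac{\tau_lD_n}{D_l\,(t_n-t_{l-1})}\Big)^{1-\alpha}.$$
The last factor is at most $1$, because
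$$\frac{D_n}{t_n-t_{l-1}}=\frac{D_l+(t_n-t_l)}{\tau_l+(t_n-t_l)}\le\frac{D_l}{\tau_l}.$$
The remaining sum is bounded, by (20). ∎

### C.3. Proofs of Theorem 3 and Corollary 1

With $\chi$ as in Lemma 2, put $\hat u=u_0+\chi(t/t_1)(u-u_0)$. This function belongs to $C^{2m}([0,T];X)$, has initial jet $(u_0,0,\dots,0)$, and equals $u$ for $t\ge t_1/2$. Since $\|u(t)-u_0\|\le C_ut^\sigma/\sigma$,
$$\max_{[0,T]}\|u-\hat u\|\le CC_ut_1^\sigma,\qquad\max_{I_k}\|\hat u^{(2m)}\|\le CC_ut_k^{\sigma-2m}. \tag{23}$$

The spline $W=U-P\hat u$ has zero initial jet, and $\Lambda_{k,j}W=r_{k,j}(U)+\Lambda_{k,j}(u-\hat u)$. Here
$$\Lambda_{k,j}(u-\hat u)=\frac1{\Gamma(-\alpha-j)}\int_0^{t_1/2}\frac{(u-\hat u)(s)}{(t_k-s)^{1+\alpha+j}}\,ds ,$$
so $\tau_k^j\|\Lambda_{k,j}(u-\hat u)\|\le CC_ut_1^{1+\sigma}t_k^{-1-\alpha}$.

Apply Lemma 5 to $\hat u$ and Lemma 6 to $W$. Using $\tau_k\le\gamma t_k/k$ and $t_k=t_1k^\gamma$, we bound the left side of (10) by
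$$CC_u\,t_1^{1+\sigma-\alpha}\sum_{k=1}^n\frac{\omega_{nk}}{t_k}\big(k^\nu+k^{-\gamma\alpha}\big)+C\sum_{k=1}^n\omega_{nk}R_k .$$
For every real $b$ we have
$$\sum_{k=1}^n\frac{\omega_{nk}}{t_k}\,k^b\le C_b\,t_n^{\alpha-1}\sum_{k=1}^nk^{b-1}.$$
Indeed, for $k\le n/2$ we have $\omega_{nk}/t_k\le Ct_n^{\alpha-1}/k$. By (21), the remaining terms sum to at most $C_bt_n^{\alpha-1}n^b$, and $n^b\le C_b\sum_{n/2<k\le n}k^{b-1}$. Since $\sum_k k^{-\gamma\alpha-1}$ converges and $\sum_{k\le n}k^{\nu-1}\ge1$, (10) follows.

The first term of (10) equals $CC_ut_1^\sigma n^{-\gamma(1-\alpha)}\sum_{k\le n}k^{\nu-1}$. It is at most $CC_ut_1^\sigma$ if $\nu\le0$, and at most $CC_ut_1^\sigma n^{\gamma\sigma-(2m-\alpha)}$ if $\nu>0$. In both cases it is at most
$$CC_uT^\sigma N^{-\min\{\gamma\sigma,\,2m-\alpha\}}. \tag{24}$$

Now write $u-U=(u-\hat u)+(\hat u-H\hat u)+(H\hat u-U)$. By (4) and (23), the first two terms are at most $CC_ut_1^\sigma(1+k^{\gamma\sigma-2m})$ on $I_k$, and so obey the bound (24). The third is controlled by (5), (10), (20) and (21). This proves (11).

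Finally, the Cauchy–Schwarz inequality and (21) give
$$\sum_{n=1}^N\tau_n\Big(\sum_{k=1}^n\omega_{nk}R_k\Big)^2\le\frac{T^{2\alpha}}{\alpha^2}\sum_{k=1}^N\tau_kR_k^2\le\frac{m\,T^{2\alpha}}{\alpha^2}\,\mathcal L(U).$$
Taking $U=H\tilde u$ in (10) and using (24) proves Corollary 1. ∎

## D. Additional Results

**Proof of Proposition 1.** Let $e=u-U$ and $\rho=\partial^\alpha e$. Let $\mathcal I$ denote convolution with $t^{-\alpha}/\Gamma(1-\alpha)$.

(a) On each cell, $g=e^{(m)}$ is a polynomial of degree $m$ with leading coefficient $1/m!$. The function $\rho$ has zero jet at every node, and $\rho^{(m-1)}=\mathcal Ig$ is absolutely continuous. Integration by parts on each cell gives
$$(\mathcal Ie)(T)=\int_0^T\rho=\sum_k\int_{I_k}\rho\,g^{(m)}=(-1)^m\int_0^Tg\,(\mathcal Ig)' .$$
Away from the nodes, Marchaud's formula reads
$$\Gamma(1-\alpha)(\mathcal Ig)'(t)=\frac{g(t)}{t^{\alpha}}+\alpha\int_0^t\frac{g(t)-g(s)}{(t-s)^{1+\alpha}}\,ds .$$
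Applying it to both $g$ and $g^2$ yields
$$2g(t)(\mathcal Ig)'(t)\ge(\mathcal Ig^2)'(t)+\frac{\alpha}{\Gamma(1-\alpha)}\int_0^t\frac{(g(t)-g(s))^2}{(t-s)^{1+\alpha}}\,ds .$$
Integrate in $t$, discard $(\mathcal Ig^2)(T)\ge0$, and keep only pairs $s,t$ in the same cell. With $\bar g_k$ the mean of $g$ on $I_k$, we get
$$|(\mathcal Ie)(T)|\ge c\sum_k\tau_k^{-\alpha}\int_{I_k}(g-\bar g_k)^2\ge c'\sum_k\tau_k^{2m+1-\alpha}\ge c'\,T^{2m+1-\alpha}N^{-(2m-\alpha)} .$$
The second inequality holds because the $L^2(0,1)$ norms of monic polynomials of degree $m$ are bounded below. The third follows from convexity. Since $|(\mathcal Ie)(T)|\le T^{1-\alpha}\max|e|/\Gamma(2-\alpha)$, part (a) follows.

(b) For $N=T=1$, $\rho$ is $t^{m-\alpha}$ times a polynomial of degree $m$ with an $m$-fold zero at $1$. Comparing leading coefficients gives $\rho=t^{m-\alpha}(t-1)^m/\Gamma(2m+1-\alpha)$. Therefore
$$|e(1)|=\frac1{\Gamma(\alpha)}\Big|\int_0^1(1-t)^{\alpha-1}\rho(t)\,dt\Big|=\frac{B(m+1-\alpha,m+\alpha)}{\Gamma(\alpha)\,\Gamma(2m+1-\alpha)} .$$
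As $\alpha\to1$, this tends to $B(m,m+1)/(2m-1)!=2\,(m!/(2m)!)^2$. ∎
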